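# Sharp Hamming Loss Bounds for Multilabel Classification with Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Group testing reduces a multilabel problem with $d$ classes and $k$-sparse label vectors to $m\ll d$ binary problems. For random groups, the bound of Ubaru and Mazumdar charges about $d/k$ wrong labels to each classifier error that the code cannot correct. We replace this bound with sharp ones. For $\ell=\lambda k\le k/20$, we show that the Hamming loss can be kept below $\ell$ precisely up to a fraction $\frac{\lambda}{2}(1-\lambda)^{1/\lambda-1}$ of adversarial classifier errors. Random matrices with $O((k^2/\ell)\log d)$ rows come arbitrarily close to this threshold, and asymptotically no matrix and decoder exceed it. For $\ell\le k/300$, a decoder running in time linear in the size of the matrix reaches the threshold. We also give a scheme with $O(k^2\log d)$ classifiers whose loss under $t$ errors is at most $(27/4+\varepsilon)kt/m$, for every $t$. The constant $27/4$ is optimal among decoders that output at most $k$ labels.

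## 1. Introduction

In multilabel classification (MLC), an instance $x$ carries a label vector $y\in\{0,1\}^d$, and the task is to predict $y$ from $x$. Often $d$ is very large while $y$ has at most $k\ll d$ ones. It is then natural to learn a short encoding of $y$. For multiclass problems this is the output code method (Dietterich & Bakiri, 1995), whose error is at most a constant times the average error of the binary classifiers (Guruswami & Sahai, 1999). For larger $k$, Hsu et al. (2009) encode by compressed sensing, and Cissé et al. (2013) use Bloom filters.

Ubaru & Mazumdar (2017) introduced MLC via group testing (MLGT). Each of $m$ classifiers predicts whether the instance has a label in a prescribed group. Their main error bound (Theorem 2 there) concerns a disjunct matrix that corrects $t_0$ errors and has row weights at most $w$. It states that $t>t_0$ errors cause Hamming loss at most $w(t-t_0)$. For their random matrices, $w\approx d/k$. Their Theorem 1 gives approximate recovery with $O(k\log d)$ rows and detection of $\Omega(m)$ errors, through a distance argument that supplies no efficient decoder. Ubaru et al. (2020) later added data-dependent groups and faster prediction.

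Adversarial errors have also been studied in group testing itself. For exact recovery, the tolerable error fraction goes back to the superimposed distance codes of D'yachkov et al. (1989). For approximate recovery, the closest work we know is by Cheraghchi (2009). He shows that $t$ errors force a loss of order $kt/m$. He also constructs schemes with $O(k\log d)$ rows that return a superset of the true labels. These schemes tolerate only $O(m/k)$ false negative outcomes, as do error-correcting list-disjunct matrices (Ngo et al., 2011; Cheraghchi & Nakos, 2020). Sharp constants are known under independent random noise (Chen & Scarlett, 2024), but classifiers applied to the same instance need not err independently.

**Proposed Approach.** We keep the training stage of MLGT and change the decoder. Our decoders set aside the labels on which the evidence is ambiguous, and then accept or reject all of them together. We obtain three results.

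1. *The exact threshold* (Theorem 1). For $\ell=\lambda k\le k/20$, the largest error fraction compatible with loss below $\ell$, over all matrices and decoders, is asymptotically
$$\tau^*=\tfrac{\lambda}{2}(1-\lambda)^{1/\lambda-1}.$$
For fixed $\lambda$, it is approached with $O(k\log(ed/k))$ classifiers.
2. *Linear time prediction* (Theorem 2). For $\ell\le k/300$, the same threshold is reached at the cost of a few sparse matrix-vector products. For small $t/m$ the resulting loss is $(2e+\varepsilon)kt/m$, and the constant $2e$ is optimal.
3. *Any number of errors* (Theorem 3). With $O(k^2\log d)$ classifiers, the loss is at most $(27/4+\varepsilon)kt/m$ for all $k$ and $t$. The charge per error thus falls from about $d/k$ to $O(1/(k\log d))$. For decoders that output at most $k$ labels, we find the exact threshold for every even $\ell\le k$.

The threshold for $\ell=1$ is essentially classical. The order $kt/m$ alone can be reached by a standard expansion argument, which is the first step in the proof of Theorem 2. To our knowledge, the exact thresholds for approximate recovery and the two decoders of Section 3 are new.

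## 2. Preliminaries

**Group testing.** We identify $y$ with its support $S\subseteq[d]$, where $|S|\le k<d$. Row $j$ of $A\in\{0,1\}^{m\times d}$ is identified with a group $R_j\subseteq[d]$. For any set $T$, the vector $z_T\in\{0,1\}^m$ has a one in position $j$ when $R_j$ meets $T$. In particular, $z_S=A\vee y$.

The classifiers return an arbitrary vector $\hat z\in\{0,1\}^m$. Rows on which $\hat z$ and $z_S$ differ are *errors*, and their number is the Hamming distance $t=\Delta(\hat z,z_S)$. A *decoder* is a deterministic map from $\hat z$ to a set $T$. Its *loss* is $L=|S\triangle T|$. It is *sparse* if always $|T|\le k$.

For disjoint $X,Y\subseteq[d]$, let $N(X,Y)$ be the set of rows that avoid $X$ and meet $Y$. A *$\rho$-random matrix* has independent entries equal to one with probability $\rho$. We write
$$q=1-\rho,\qquad D=\rho m,\qquad \nu(X,Y)=q^{|X|}(1-q^{|Y|}),\qquad \varphi(u)=q^{k-u}-q^k .$$
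Thus $\mathbb E|N(X,Y)|=m\,\nu(X,Y)$. We also put
$$\psi(\kappa,u)=\max_{0\le x\le1}x^\kappa(1-x^u)=\frac{u}{\kappa+u}\Big(\frac{\kappa}{\kappa+u}\Big)^{\kappa/u}.$$

Throughout, $\ell\in[1,k]$ is an integer, $\lambda=\ell/k$, and $0<\varepsilon<1$. Note that
$$\tau^*=\tfrac12\psi(k-\ell,\ell)\ge \lambda/(2e),$$
and that $\varphi(\ell)=\lambda q^{k-\ell}=2\tau^*$ when $q^\ell=1-\lambda$. The letters $c,C$ denote positive absolute constants.

## 3. MLC via Group Testing with Undecided Labels

**Training.** As in Ubaru & Mazumdar (2017), classifier $j$ is trained on coordinate $j$ of $A\vee y$.

**Prediction.** Both of our algorithms form a set $K$ of accepted labels and a disjoint set $U$ of undecided labels. They output either $K$ or $M=K\cup U$. Let $n_0$ and $n_1$ count the rows of $N(K,U)$ on which $\hat z$ is zero and one, respectively.

The first algorithm treats $N(K,U)$ as erased, at a fixed price per row. The use of erasures is borrowed from generalized minimum distance decoding (Forney, 1966).

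> **Algorithm 1** Prediction by erasure
>
> **Input:** $A$, $\hat z$, $k$, $\ell$, $\rho$.
>
> 1. Among all $K\subseteq M$ with $|M|\le 3k$, with $U=M\setminus K$, minimize
> $$\Phi(K,M)=\#\{j:R_j\text{ meets }K,\ \hat z_j=0\}+\#\{j:R_j\text{ avoids }M,\ \hat z_j=1\}+0.3\,|N(K,U)|.$$
> 2. Output $M$ if $n_1/m+\frac12q^{|K|}(q^{|U|}-q^\ell)\ge\tau^*$. Otherwise output $K$.

Step 1 is an exhaustive search. The second algorithm replaces it by a rough estimate, after which each label is scored on the rows that the rest of the estimate leaves unexplained. Such rescoring is familiar from group testing with random noise (Scarlett & Johnson, 2020).

> **Algorithm 2** Fast prediction
>
> **Input:** $A$, $\hat z$, $k$, $\rho$. Set $\eta=0.12$.
>
> 1. Let $T_0$ be the set of labels lying in at most $0.18D$ rows with $\hat z_j=0$.
> 2. For each label $i$, let $\sigma_i$ be the sum of $2\hat z_j-1$ over $j\in N(T_0\setminus\{i\},\{i\})$.
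> 3. Let $K=\{i:\sigma_i>\eta D\}$ and $U=\{i:|\sigma_i|\le\eta D\}$.
> 4. Output $M=K\cup U$ if $2n_1\ge m\varphi(|U|)$. Otherwise output $K$.

If we store $|R_j\cap T_0|$ for each row, Algorithm 2 takes $O(\mathrm{nnz}(A)+m+d)$ operations, the same order as the original MLGT decoder. It needs neither $t$ nor $\ell$.

## 4. Constructions

### 4.1. Random constructions

Two counting properties take the place of disjunctness.

**Definition 1** (Uniformity). *$A$ is $(\delta,\ell)$-uniform if, for all disjoint $X,Y$ of size at most $3k$,*
$$\big|\,|N(X,Y)|/m-\nu(X,Y)\big|\le\delta\max\{|Y|,\ell\}/k.$$

Given $S$, let $\Pi_i=N(S\setminus\{i\},\{i\})$. On these rows the true outcome equals $y_i$. For $i\in Z$, let $x_i(Z)$ count the rows containing $i$ and another label of $Z$. For $Y\subseteq Z$, put $\chi(Y,Z)=\sum_{i\in Y}x_i(Z)$.

**Definition 2** (Regularity). *$A$ is $(\delta,\ell)$-regular at $S$ if the following hold for every integer $r\in[\ell,k]$, all $Y\subseteq Z$, and all disjoint $K,U$, whenever $|Z|,|U|,|K\triangle S|\le 2r$:*

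- (R1) $\sum_{i\in Y}|\Pi_i|\ge q^kD|Y|-\delta Dr$;
- (R2) $\chi(Y,Z)\le\rho D|Y||Z|+\delta Dr$;
- (R3) $|N(K,U)|\ge m\,\nu(K,U)-\delta Dr$.

**Proposition 1** (Random construction). *Let $0<\delta<1$, and let $A$ be $\rho$-random with $1/(2k)\le\rho\le2/k$. If $m\ge C\delta^{-2}(k^2/\ell)\log(ed/k)$, then with probability at least $1-1/d$ the matrix is $(\delta,\ell)$-uniform and is $(\delta,\ell)$-regular at every $S$. If $m\ge C\delta^{-2}k\log d$, then it is $(\delta,1)$-regular at any fixed $S$ with probability at least $1-d^{-10}$.*

The proof is in the supplementary material.

### 4.2. Arbitrary matrices

The lower bounds use the fact that no matrix makes every $N(K,U)$ much larger than a well-chosen random matrix does.

**Proposition 2.** *Let $A$ be any binary matrix, and let $\Omega$ be a set of $n>\kappa+u$ labels. There are disjoint $K,U\subseteq\Omega$ of sizes $\kappa,u$ with*
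$$|N(K,U)|\le\frac{n}{n-\kappa-u}\,\psi(\kappa,u)\,m.$$

*Proof.* Put $\gamma=n/(n-\kappa-u)$. Draw $K$ and then $U$ from $\Omega$ without replacement. Consider a row that contains a fraction $p$ of $\Omega$. It avoids $K$ with probability at most $(1-p)^\kappa$. Each later draw lies in the row with conditional probability at most $\gamma p$. Given that the row avoids $K$, it therefore meets $U$ with probability at most $f(\gamma p)$, where $f(p)=1-(1-\min\{p,1\})^u$. Since $f$ is concave and $f(0)=0$, we have $f(\gamma p)\le\gamma f(p)$. So the row lies in $N(K,U)$ with probability at most $\gamma\psi(\kappa,u)$. Sum over the rows. □

## 5. Error Analysis

In this section, $m_0=C\varepsilon^{-2}(k^2/\ell)\log(ed/k)$ with $C$ sufficiently large.

### 5.1. The exact threshold

**Theorem 1.**

*(a) For every $m\times d$ binary matrix and every decoder, there are $S$ and $\hat z$ with $L\ge\ell$ and*
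$$t\le\tau^*m\cdot\frac{d}{d-k}\Big(1+\sqrt{6k/m}\Big).$$

*(b) Let $\ell\le k/20$ and $m\ge m_0$, and let $A$ be $\rho$-random with $q^\ell=1-\lambda$. With probability at least $1-1/d$, Algorithm 1 has $L<\ell$ for every $S$ and every $\hat z$ with $t\le(1-\varepsilon)\tau^*m$.*

The two bounds meet as $\varepsilon$, $k/d$ and $k/m$ tend to zero. Part (a) sharpens the constant in Lemma 3 of Cheraghchi (2009), which also works with nested label sets.

*Proof of (a).* Proposition 2 gives disjoint $K,U$ of sizes $k-\ell$ and $\ell$ with
$$n:=|N(K,U)|\le\bar n:=2\tau^*m\,d/(d-k).$$
The $2^\ell$ vectors $z_{K\cup V}$, $V\subseteq U$, agree outside $N(K,U)$. Let $\hat z$ agree with them there and be uniformly random on $N(K,U)$. Each distance $\Delta(\hat z,z_{K\cup V})$ is $\mathrm{Bin}(n,1/2)$. By Hoeffding's inequality, it exceeds $n/2+\sqrt{n\ell/2}$ with probability at most $e^{-\ell}$. Hence some $\hat z$ is within $\frac{\bar n}2(1+\sqrt{2\ell/\bar n})$ of all these vectors. Here $2\ell/\bar n\le6k/m$.

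If the decoder outputs $T$ on this $\hat z$, take $S=K\cup(U\setminus T)$. Every label of $U$ is then wrong. □

*Proof of (b).* We have $1/k\le\rho\le2/k$ and $q^k\ge1/3$. By Proposition 1, assume that $A$ is $(\delta,\ell)$-uniform, where $\delta=c\varepsilon\le10^{-5}$. Let $(K,M)$ be the minimizer, and put
$$J=K\setminus S,\qquad I=S\setminus M,\qquad V=U\cap S,\qquad W=U\setminus S.$$
Abbreviate $q^{|X|}$ to $q_X$.

*Step 1: these sets are small.* We have $\Phi(K,M)\le\Phi(S,S)=t$, so $|N(K,U)|\le t/0.3$. Each row of $N(S,J)$ or $N(M,I)$ is an error or contributes one to $\Phi(K,M)$. Each of these two sets therefore has at most $2t$ rows. Also,
$$2t/m\le2\tau^*=q^k\lambda/(1-\lambda)\le q^k/19.$$
Uniformity now gives
$$q_S(1-q_J)\le\frac{q^k}{19}+3\delta,\qquad q_K(1-q_U)\le\frac{q^k}{11.4}+3\delta,\qquad q_M(1-q_I)\le\frac{q^k}{19}+3\delta.$$
Using $q_S\ge q^k$, $q_K\ge q^kq_J$ and $q_M=q_Kq_U$ in turn, we obtain
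$$q_J\ge0.947,\qquad q_U\ge0.907,\qquad q_I\ge0.938,\qquad q_Vq_I\ge0.85. \tag{1}$$
In particular, $|M\cup I|\le|S|+|J|+|U|\le2k$.

Moreover, $q_S,q_K,q_M\ge1/4$, and $1-q^n\ge n/(4k)$ for $n\le3k$. Applying uniformity to the same three row sets shows that each $Y\in\{J,U,I\}$ satisfies
$$|Y|/(16k)-\delta\max\{|Y|,\ell\}/k\le4\tau^*\le2\lambda.$$
Thus $|Y|=O(\ell)$. Every count $|N(X,Y)|/m$ used below consequently equals $\nu(X,Y)+O(\delta\lambda)$.

*Step 2: consequences of minimality.* Compare $(K,M)$ with the admissible pairs $(K,M\cup I)$, $(K\setminus J,M)$, $(K\cup V,M)$ and $(K,K\cup V)$. The comparisons show, respectively, that:

- (i) $\hat z=1$ on at most $30\%$ of $N(M,I)$;
- (ii) $\hat z=0$ on at most $30\%$ of $N(K\setminus J,J)$;
- (iii) the number $b_V$ of zeros of $\hat z$ on $N_V=N(K,V)$ is at least $0.3|N_V|$;
- (iv) the number $b_W$ of ones of $\hat z$ on $N_W=N(K\cup V,W)$ is at least $0.3|N_W|$.

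We count errors in three disjoint sets of rows.

By (i), $N(M,I)$ contains at least $0.7|N(M,I)|$ errors.

By (ii), the set $N(S,J)\subseteq N(K\setminus J,J)$ contains at least $|N(S,J)|-0.3|N(K\setminus J,J)|$ errors.

Finally, $N(K,U)$ is the disjoint union of $N_V$ and $N_W$. The true outcome is one on $N_V$. It is zero on $N_W$, except on the rows that meet $I$. The number of exceptions is
$$|N_W|-|N(K\cup V\cup I,W)|=m\big[q_Kq_V(1-q_W)(1-q_I)+O(\delta\lambda)\big].$$
The errors in $N(K,U)$ number at least $b_V+b_W$ minus this quantity.

By (1), $0.7q_U-q_V(1-q_W)\ge1/2$. Adding the three counts gives
$$\frac tm\ge\frac{b_V+b_W}{m}+q_K\Big[\tfrac12(1-q_I)+(q_Vq_I-0.3)(q_J^{-1}-1)\Big]-O(\delta\lambda). \tag{2}$$
Since $n_1=|N_V|-b_V+b_W$ and $n_0=b_V+|N_W|-b_W$, (iii) and (iv) give
$$b_V+b_W\ge n_1-0.4|N_V|,\qquad b_V+b_W\ge n_0-0.4|N_W|. \tag{3}$$

Suppose now that $L\ge\ell$. We show that $t/m\ge\tau^*-O(\delta\lambda)$. For small enough $c$, this contradicts $t\le(1-\varepsilon)\tau^*m$.

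*Step 3: the output is $M$.* Here $L=|W|+|I|+|J|$, so
$$q_U-q^L=-q_W(1-q_V)+q_W(1-q_I)+q_Wq_I(1-q_J).$$
Insert the first bound of (3) into (2), using $\nu(K,V)=q_K(1-q_V)$. By (1), $0.4\le q_W/2$ and $q_Vq_I-0.3\ge1/2$. Comparing term by term gives
$$t/m\ge n_1/m+\tfrac12q_K(q_U-q^L)-O(\delta\lambda).$$
As $q^L\le q^\ell$, the output rule makes this at least $\tau^*-O(\delta\lambda)$.

*Step 4: the output is $K$.* Here $L=|V|+|I|+|J|$, so
$$q_U-q^L=-q_V(1-q_W)+q_V(1-q_I)+q_Vq_I(1-q_J).$$
Insert the second bound of (3) into (2), using $\nu(K\cup V,W)=q_Kq_V(1-q_W)$. By (1), $q_Vq_I-0.3\ge\frac12q_Vq_I+\frac18$. Therefore
$$t/m\ge n_0/m+\tfrac12q_K(q_U-q^\ell)+\tfrac18q_K(q_J^{-1}-1)-O(\delta\lambda).$$
The output rule and $n_0+n_1=|N(K,U)|$ imply
$$n_0/m\ge q_K(1-q_U)+\tfrac12q_K(q_U-q^\ell)-\tau^*-O(\delta\lambda).$$
Combine these with $1-q^\ell=\lambda$ and $\lambda(q_J^{-1}+1)\le1/8$:
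$$t/m+\tau^*+O(\delta\lambda)\ge q_K\big[\lambda+\tfrac18(q_J^{-1}-1)\big]\ge\lambda q_Kq_J^{-2}.$$
Finally, $|K|-2|J|=|S|-L\le k-\ell$. The right side is thus at least $\lambda q^{k-\ell}=2\tau^*$. □

### 5.2. Prediction in linear time

**Theorem 2.** *Let $\ell\le k/300$ and $m\ge m_0$, and let $A$ be $\rho$-random with $1/k\le\rho\le1.01/k$. With probability at least $1-1/d$, for every $S$ and every $\hat z$ with $t\le m/1500$, Algorithm 2 satisfies*
$$\varphi(L)\le(2+\varepsilon)\,t/m+\varepsilon\lambda. \tag{4}$$
*If $S$ is fixed in advance, then $m\ge C\varepsilon^{-2}k\log d$ rows suffice for (4) with $\ell=1$, for all such $\hat z$, with probability at least $1-d^{-10}$.*

*Proof.* By Proposition 1, assume that $A$ is $(\delta,\ell)$-regular at $S$, with $\delta=\varepsilon/1000$. Let $a=q^k\in[0.36,0.37]$ and $r=\max\{\ell,\lceil11t/D\rceil\}$. Then
$$t\le Dr/11,\qquad r\le\ell+11t/D,\qquad \rho r\le0.012.$$

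*Step 1: the set $F=S\triangle T_0$ has fewer than $r$ labels.* A label of $S\setminus T_0$ lies in more than $0.18D$ erroneous rows. A label $i\in T_0\setminus S$ lies in at least $|\Pi_i|-0.18D$ of them. Suppose $Y\subseteq F$ has size $r$. By (R1), there are at least $(0.18-\delta)Dr$ incidences between $Y$ and erroneous rows. There are at most $t+\chi(Y,Y)$ such incidences. By (R2),
$$t\ge(0.18-\rho r-2\delta)Dr>Dr/11,$$
a contradiction.

*Step 2: few labels are undecided or wrongly decided.* Put $s_i=(2y_i-1)\sigma_i$ and $G=\{i:s_i<-\eta D\}$. Then
$$G=(K\setminus S)\cup(S\setminus M),\qquad U\cup G=\{i:s_i\le\eta D\}.$$

Let $Z\supseteq F$ and $i\in Z$, and write $x_i=x_i(Z)$. Let $Q_i$ consist of the rows of $\Pi_i$ that meet $Z$ only in $i$, and let $b_i$ count the errors in $Q_i$. The sets $Q_i$ are disjoint, and $|Q_i|\ge|\Pi_i|-x_i$.

Since $S$ and $T_0$ agree outside $Z$, the rows summed in $\sigma_i$ are those of $Q_i$ and at most $x_i$ others. A row of $Q_i$ contributes $-1$ to $s_i$ if it is an error, and $+1$ otherwise. Hence
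$$|Q_i|-2b_i\le s_i+x_i,\qquad b_i\ge\tfrac12(|\Pi_i|-s_i)-x_i. \tag{5}$$

Suppose $Y\subseteq U\cup G$ has size $r$, and take $Z=Y\cup F$. Summing (5) over $Y$ and applying (R1) and (R2) gives
$$t\ge\big(\tfrac12(a-\eta)-2\rho r-\tfrac32\delta\big)Dr\ge0.094Dr>Dr/11.$$
So $|U\cup G|<r$.

*Step 3: the rejected candidate.* Let $P$ be whichever of $K,M$ is not output, and let $H=U\cap(S\triangle P)$. Write $u,g,h$ for the sizes of $U,G,H$. Then
$$S\triangle P=G\cup H,\qquad L=u-h+g.$$
For $1\le n\le r$, the inequality $q^{-r}\le1/(1-\rho r)$ gives
$$aD\le m\big(\varphi(n)-\varphi(n-1)\big)=Dq^{k-n}\le(a+\rho r)D. \tag{6}$$
In particular, $2\varphi(u)\le\rho r$.

Let $n_P$ count the rows of $N(K,U)$ on which $\hat z\ne z_P$. We claim that
$$2n_P\ge m\varphi(u)-\rho rD(g+h)-2\delta Dr. \tag{7}$$
If the output is $M$, then $n_P=n_1$ and the output rule gives (7). If the output is $K$, then $n_P=n_0$, and the rule gives $2n_0>2|N(K,U)|-m\varphi(u)$. In this case $P=M$, so $|M|\le k+g+h$ and
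$$\nu(K,U)=q^{|M|-k}\varphi(u)\ge\big(1-\rho(g+h)\big)\varphi(u).$$
Since $K\triangle S\subseteq U\cup G$, we may apply (R3), which proves (7).

*Step 4: counting errors.* Take $Z=F\cup U\cup G$. It has size at most $2r$, and $S,T_0,K,M$ all agree outside it. By (R2),
$$\chi:=\chi(G\cup H,Z)\le2\rho rD(g+h)+\delta Dr.$$

For $i\in H$, we have $Q_i\subseteq N(K,U)$, and $z_S$ differs from $z_P$ throughout $Q_i$. Any other row of $N(K,U)$ on which they differ contains a label of $G\cup H$ and a second label of $Z$. There are at most $\chi$ such rows. By (5), the number of errors in $N(K,U)$ is at least
$$n_P-\sum_{i\in H}(|Q_i|-2b_i)-\chi\ \ge\ n_P-\eta Dh-\sum_{i\in H}x_i-\chi.$$

For $i\in G$, the set $Q_i$ is disjoint from $N(K,U)$. By (5) and (R1), these sets contain at least
$$\tfrac12(a+\eta)Dg-\tfrac12\delta Dr-\sum_{i\in G}x_i$$
further errors. Adding the two counts and using (7),
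$$2t\ge m\varphi(u)+(a+\eta-9\rho r)Dg-(2\eta+9\rho r)Dh-7\delta Dr.$$
Since $u+g<r$, (6) gives $m\varphi(L)\le m\varphi(u)-aDh+(a+\rho r)Dg$. Thus
$$2t-m\varphi(L)\ge(\eta-10\rho r)Dg+(a-2\eta-9\rho r)Dh-7\delta Dr\ge-7\delta Dr.$$
Substituting $Dr\le D\ell+11t$ proves (4). □

**Corollary 1.** *For $\ell\le k/300$, Theorem 1(b) holds with Algorithm 2 in place of Algorithm 1. Also, under the hypotheses of Theorem 2 with $\rho=1/k$, $\ell=1$ and $\varepsilon\le1/4$,*
$$L\le(2e+O(\varepsilon))\,kt/m.$$

*Proof.* If $q^\ell=1-\lambda$ and $\lambda\le1/300$, then $1/k\le\rho\le1.01/k$ and $\tau^*<1/1500$. Apply (4) with $\varepsilon/4$. Since $\lambda\le6\tau^*$,
$$\varphi(L)\le(2+\varepsilon/4)(1-\varepsilon)\tau^*+\tfrac32\varepsilon\tau^*<2\tau^*=\varphi(\ell).$$
As $\varphi$ is increasing, $L<\ell$.

For $\rho=1/k$ we have $\varphi(L)\ge L\rho q^{k-1}\ge L/(ek)$. If $L\ge1$, then (4) gives $(1-e\varepsilon)L\le(2+\varepsilon)ekt/m$. □

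Since $\lambda/\tau^*\to2e$ as $\lambda\to0$, Theorem 1(a) shows that no smaller constant works for all $k$.

### 5.3. Any number of errors

**Theorem 3.**

*(a) Let $m\ge m_0$, and let $A$ be $\rho$-random with $q^k=4/9$. With probability at least $1-1/d$, there is a sparse decoder such that, for every $S$ and $\hat z$,*
$$L\le\max\{\ell-1,\ (27/4+\varepsilon)\,kt/m\}.$$

*(b) Let $\ell=2s\le k$ be even and $m\ge m_0$. There are a matrix and a sparse decoder with $L<\ell$ whenever $t\le(1-\varepsilon)\psi(k,s)m$.*

*(c) Let $\ell=2s\le k$ be even and $d\ge d_0(k,\varepsilon)$. For every $m$, every matrix and every sparse decoder, there are $S$ and $\hat z$ with $L\ge\ell$ and $t\le(1+\varepsilon)\psi(k,s)m$.*

For even $k$ we have $\psi(k,k/2)=4/27$. Part (c) therefore shows that $27/4$ is optimal for sparse decoders.

*Proof.* For (b), use a random matrix with $q^s=k/(k+s)$. In both (a) and (b), $1/e\le q^k\le4/9$ and $1/(2k)\le\rho\le1/k$. Assume that $A$ is $(\delta,\ell)$-uniform with $\delta=\varepsilon/100$.

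We first extend the distance calculation in Theorem 1 of Ubaru & Mazumdar (2017) to sets of unequal sizes. Let $|S|,|T|\le k$, and put $\alpha=|S\setminus T|$, $\beta=|T\setminus S|$ and $L=\alpha+\beta$. By symmetry assume $\alpha\ge\beta$, and let $x=q^{(\beta-\alpha)/2}\ge1$. Then
$$\nu(T,S\setminus T)+\nu(S,T\setminus S)=q^{|S|}\big(1+x^2-2xq^{L/2}\big)\ge2q^k(1-q^{L/2}).$$
By concavity, $q^k(1-q^{L/2})\ge q^k(1-q^k)L/(2k)\ge L/(10k)$. For $L\ge\ell$, uniformity thus gives
$$\Delta(z_S,z_T)\ge2(1-10\delta)\,m\,q^k(1-q^{L/2}). \tag{8}$$

Now let $T$ minimize $t'=\Delta(\hat z,z_T)$ among sets of size at most $k$. Then $t'\le t$ and $\Delta(z_S,z_T)\le t+t'$.

For (b), output $T$. If $L\ge2s$, then (8) gives $t\ge(1-10\delta)\psi(k,s)m$, contrary to the hypothesis.

For (a), put $\mu=27k/(4(1-10\delta)m)$. If $\mu t'\ge k$, output the empty set, whose loss is at most $k\le\mu t$. Otherwise output $T$. If $L\ge\ell$, then (8) becomes
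$$\mu(t+t')\ge kf(L/k),\qquad f(x)=6\big(1-(2/3)^x\big).$$
The function $f$ is concave, with $f(0)=0$, $f(1)=2$ and $f(2)=10/3$. Hence $f(x)\ge2x$ on $[0,1]$ and $f(x)\ge x+1$ on $[1,2]$. If $L\le k$, we get $2L\le2\mu t$. If $L>k$, we get $L+k\le\mu t+\mu t'<\mu t+k$. In both cases $L\le\mu t\le(27/4+\varepsilon)kt/m$.

For (c), we use a Ramsey argument of the kind familiar from zero-rate list decoding bounds (Blinovsky, 1986). Choose $n>k+s$ with $n/(n-k-s)\le1+\varepsilon/2$, and put $\gamma=\varepsilon\psi(k,s)/2$. Colour each $k$-set $S$ by $\lfloor\|z_S\|_1/(\gamma m)\rfloor$. There are at most $1+1/\gamma$ colours, whatever $m$ is. For $d\ge d_0(k,\varepsilon)$, Ramsey's theorem gives an $n$-set $\Omega$ whose $k$-subsets all have the same colour.

Proposition 2 gives disjoint $K,U\subseteq\Omega$ of sizes $k,s$ with $|N(K,U)|\le(1+\varepsilon/2)\psi(k,s)m$. Put $M=K\cup U$ and $\hat z=z_M$. Every $k$-subset $S$ of $M$ satisfies
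$$\Delta(\hat z,z_S)=\|z_M\|_1-\|z_S\|_1\le|N(K,U)|+\gamma m\le(1+\varepsilon)\psi(k,s)m.$$
Let $T$ be the output on $\hat z$. If $|T\cap M|\ge s$, form $S$ by deleting $s$ labels of $T$ from $M$. Then $|T\setminus S|\ge s$, and $|T|\le|S|$ gives $|S\setminus T|\ge s$ as well. Otherwise some $k$-subset of $M$ avoids $T$, and the loss is at least $k\ge2s$. □

**Expected loss.** Theorem 3(a) holds for every instance, so it can be averaged. With $\ell=1$, for any distribution with $k$-sparse labels and any classifiers, the expected Hamming loss is at most $(27/4+\varepsilon)k$ times the mean binary error rate. This bounds the loss itself, not the excess over the Bayes loss.

**Scope.** Our results are theoretical, and the matrices are random. Only Algorithm 2 is efficient. We have not optimized the constants $20$, $300$ and $1500$, and we do not claim that $m_0$ is optimal for small $\ell$.

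Some restriction on $\ell$ in Theorem 1(b) is necessary. At $\ell=k$ the formula gives $1/2$, whereas for large $d$ and $m$, about $m/4$ errors suffice to confuse some two disjoint $k$-sets. The exact threshold for unrestricted decoders with $\ell>k/20$ remains open.

## Supplementary Material

### A. Random Constructions: Proof of Proposition 1

We start with a concentration bound. Suppose $|Y|\le n$ and $\rho n\le6$. Let $f$ be a function of a random row $R$ with $0\le f(R)\le B:=|R\cap Y|$. For $|\theta|\le1$,
$$e^{\theta f}\le1+\theta f+\theta^2B^2e^B\le1+\theta f+\theta^2(e^{2B}-1).$$
Moreover, $\mathbb Ee^{2B}-1\le e^{7\rho n}-1\le C_1\rho n$ for an absolute constant $C_1\ge1$. Hence $\mathbb Ee^{\theta(f-\mathbb Ef)}\le\exp(C_1\theta^2\rho n)$. Independence of the rows and Markov's inequality, with $\theta=\pm\delta/(4C_1)$, give
$$\Pr\Big[\Big|\sum_jf(R_j)-m\,\mathbb Ef\Big|>\tfrac12\delta Dn\Big]\le2\exp(-c\delta^2Dn). \tag{9}$$

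*Uniformity.* Let $f$ indicate that $R$ avoids $X$ and meets $Y$, and take $n=\max\{|Y|,\ell\}$. Then $\frac12\delta Dn\le\delta mn/k$. There are at most $(ed/k)^{6k}$ pairs $X,Y$, and $\delta^2D\ell\ge\frac C2k\log(ed/k)$. For large $C$, a union bound makes the failure probability at most $1/(2d)$.

*Regularity.* Fix $S$ and $r$. Each left side in (R1)–(R3) is a sum over the rows of a nonnegative function bounded by $|R\cap Y|$ or $|R\cap U|$. The three expectations are, respectively, at least $q^kD|Y|$, at most $\rho D|Y||Z|$, and equal to $m\,\nu(K,U)$. Apply (9) with $n=2r$.

There are at most $3(ed/r)^{4r}$ inequalities for this $r$. If $\delta^2D$ exceeds a large constant times $\log(ed/\ell)$, then summing over $r\ge\ell$ bounds the failure probability at $S$ by $\exp(-c'\delta^2D\ell)$, for an absolute $c'>0$. Taking $\ell=1$ proves the assertion for fixed $S$.

For the assertion about all $S$, note that $k\log(ed/k)\ge\ell\log(ed/\ell)$, so the same estimate applies. There are at most $(ed/k)^k$ sets $S$. For large $C$, a union bound over them gives failure probability at most $1/(2d)$. □
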